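# Cyclic block coordinate AdaGrad can diverge on regularized Huber matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seraghiti's bAdag is a block coordinate version of AdaGrad whose average gradient norm decays like $1/\sqrt k$ under uniform Lipschitz assumptions. One of its applications, ridge-regularized Huber matrix factorization, does not satisfy them. We show that they cannot be dropped, even for this coercive model. Let the blocks be the columns of the left factor and the rows of the right factor, visited cyclically, and let the left factor be free in sign. For rank two and suitable model parameters, there is an open set of data matrices and starting points on which the gradient norm grows like $\sqrt k$. On the unconstrained rank-two problem, AdaGrad and cyclic bAdag with one block per factor keep the rate $1/\sqrt k$ from every starting point. Box-constrained bAdag keeps it at every rank if both factors are nonnegative. Finally, for objectives whose Lipschitz constant grows like $\|x\|^p$ with $p>0$, we prove that the worst-case average gradient norm has exact order $k^{(p-1)/2}(\log k)^{1+p/2}$ under greedy, random and cyclic selection.

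## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^N} f(x),\tag{1.1}$$
where $f$ is smooth, bounded below and possibly nonconvex, and the variables are divided into $d$ blocks. The bAdag method of Seraghiti [1] applies an AdaGrad step to one block per iteration. It uses neither function values nor Lipschitz constants. The block is selected by the Gauss-Southwell (GS) rule, uniformly at random (UR), or cyclically (C).

For the three rules, [1] bounds the average gradient norm by $\mathcal O(1/\sqrt{k+1})$. The proof requires block Lipschitz constants that hold on the whole space, and also a global Lipschitz constant for the C rule.

Factorization models, a main use of block methods, have no such constants. The one tested in [1, Section 6.3] is
$$f(W,H)=\sum_{i,j}\Psi_\rho\big((X-WH)_{ij}\big)+\frac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big),\tag{1.2}$$
under the constraints $W,H\ge0$. Here $X\in\mathbb R^{m\times n}$, $W\in\mathbb R^{m\times r}$, $H\in\mathbb R^{r\times n}$ and $\rho,\lambda>0$. The Huber function is defined by $\Psi_\rho(0)=0$ and $\Psi_\rho'(a)=\psi(a):=\max(-\rho,\min(\rho,a))$. As noted in [1], the analysis gives cyclic bAdag no guarantee on this problem.

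The gap may look technical. The function (1.2) is coercive and strongly convex in each factor, and its gradient is Lipschitz on bounded sets. A monotone method would stay in a compact level set. However, bAdag is not monotone, and we show that it can increase the objective without bound.

**Outline and Contributions.** Section 2 reviews earlier work and Section 3 recalls the method. Our results are the following.

1. **Divergence (Section 4).** Take as blocks the columns of $W$ and the rows of $H$. For $r\ge2$, a class of data matrices and all $\lambda$ below an explicit threshold, we give a cyclic run on (1.2) whose gradient norm grows like $\sqrt k$ (Theorem 4.2). For $r=2$, $\rho<1$ and large enough square matrices, this happens on an open set of data and starting points (Theorem 4.4).
2. **The role of the partition (Section 5.1).** For $r=2$, cyclic bAdag has the rate $\mathcal O(1/\sqrt{k+1})$ on (1.2) from every starting point, provided no row of $W$ and no column of $H$ is split between blocks (Theorem 5.1). This includes AdaGrad itself.
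3. **The exact general rate (Section 5.2).** If the Lipschitz constant may grow like $\|x\|^p$ with $p>0$, the worst case for each of GS, UR and C has order $k^{(p-1)/2}(\log k)^{1+p/2}$ (Theorem 5.2). It tends to zero if and only if $p<1$.
4. **Sign constraints (Section 6).** With $W,H\ge0$, box-constrained bAdag has the rate $\mathcal O(1/\sqrt{k+1})$ on (1.2) for every rank and partition and all three rules. This supplies the guarantee missing in [1]. With only $H\ge0$, the divergence results remain valid (Theorem 6.1).

**Notation.** As in [1], $g=\nabla f$ and $g_k=g(x_k)$. The blocks are $b_1,\dots,b_d$, and $g_k^{(\ell)}$ agrees with $g_k$ on $b_\ell$ and is zero elsewhere. The norm $\|\cdot\|$ is Euclidean. The symbols $\mathbf 1$ and $J$ denote a vector and a matrix of ones. Scalar functions act on vectors and matrices entrywise. The letters $c,C$ denote positive constants, independent of the iteration, which may change from line to line. Expectations matter only for UR.

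## 2 Related works

AdaGrad was introduced in [2]. For nonconvex functions with a globally Lipschitz gradient, deterministic rates were proved in [3] for its scalar version and in [4] for the coordinatewise one. Gratton, Jerad and Toint [4, Theorem 3.3] show that the rate is essentially sharp by prescribing a univariate run and interpolating it. We use this technique in Theorem 5.2.

AdaGrad is known to fail on some functions without a global Lipschitz constant. Traoré and Pauwels [5] give a convex example defined on a bounded interval. Wang et al. [6] show that a restriction on the learning rate is needed under $(L_0,L_1)$-smoothness. The closest result is due to Besançon and Le [7, Theorem 10]. They construct a convex, coercive, $(L_0,L_1)$-smooth function on which coordinatewise AdaGrad escapes to infinity from some starting point. These functions are built for the purpose, and they defeat the full-gradient method. Our objective is a standard model, the failure holds on an open set, and the full-gradient method provably succeeds on that set.

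For block methods, Powell [8] gave the classical example in which exact cyclic minimization does not approach a stationary point. That run is bounded and monotone. Lipschitz constants that depend on the other blocks are treated in [9, 10], for methods that choose their steps from those constants. Our partition is the one used by hierarchical alternating least squares (HALS) [11, 12]. Factorization with a single nonnegative factor is known as semi-NMF [13].

## 3 The bAdag framework

> **Algorithm 3.1: bAdag [1].**
>
> **Step 0.** Choose $x_0$ and $\varsigma\in(0,1)$. Set $w_{i,-1}=\sqrt\varsigma$ for all $i$, and $k=0$.
>
> **Step 1.** Choose $\ell_k$ as a maximizer of $\|g_k^{(\ell)}\|$ (GS), uniformly and independently of the past (UR), or in cyclic order (C).
>
> **Step 2.** For all $i$, set $w_{i,k}^2=w_{i,k-1}^2+\big(g_{i,k}^{(\ell_k)}\big)^2$ and $s_{i,k}=-g_{i,k}^{(\ell_k)}/w_{i,k}$.
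>
> **Step 3.** Set $x_{k+1}=x_k+s_k$, increase $k$ by one and go to Step 1.

We work under the following assumptions.

**AS.1:** $f$ is continuously differentiable.

**AS.2:** $f(x)\ge f(x_0)-\Gamma_0$ for all $x$.

**AS.3($p$):** $\|g(x)-g(y)\|\le L\big(1+\max(\|x\|,\|y\|)\big)^p\|x-y\|$ for all $x,y$.

The case $p=0$ is the global Lipschitz assumption of [1]. Define
$$\Omega_k=\Big(\varsigma+\sum_{j\le k}\|g_j^{(\ell_j)}\|^2\Big)^{1/2}.$$
Then $w_{i,k}\le\Omega_k$ and $|s_{i,k}|<1$. The next lemma is a local form of the estimates in [1, Section 4].

**Lemma 3.1.** *Assume AS.1, AS.2 and AS.3($p$) for some $p\ge0$. Let $L_j$ be a Lipschitz constant of $g$ on the segment $[x_j,x_{j+1}]$. Then*
$$\sum_{j\le k}\|s_j\|^2\le2N\log\frac{\Omega_k}{\sqrt\varsigma},\tag{3.1}$$
$$\Omega_k\le\sqrt\varsigma+\Gamma_0+\frac12\sum_{j\le k}L_j\|s_j\|^2.\tag{3.2}$$
*If $g$ is $\Lambda$-Lipschitz on a ball containing $x_0,\dots,x_{k+d}$, then*
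$$\mathbb E\sum_{j\le k}\|g_j\|^2\le\begin{cases}d\,\mathbb E[\Omega_k^2]&\text{(GS, UR)},\\ 2d\,\Omega_{k+d}^2+2d^2\Lambda^2\sum_{j\le k+d}\|s_j\|^2&\text{(C)}.\end{cases}\tag{3.3}$$
*In particular, if the iterates stay in a fixed ball, then $\mathbb E[\operatorname{average}_{j\le k}\|g_j\|]=\mathcal O(1/\sqrt{k+1})$.*

**Proof.** Summing $s_{i,j}^2=1-w_{i,j-1}^2/w_{i,j}^2\le2\log(w_{i,j}/w_{i,j-1})$ gives (3.1). For (3.2), sum $f(x_{j+1})\le f(x_j)+g_j^Ts_j+\frac12L_j\|s_j\|^2$ and use
$$-\sum_{j\le k}g_j^Ts_j\ge\frac{\Omega_k^2-\varsigma}{\Omega_k}\ge\Omega_k-\sqrt\varsigma.$$

For GS and UR we have $\mathbb E\|g_j\|^2\le d\,\mathbb E\|g_j^{(\ell_j)}\|^2$. For C, any $d$ consecutive iterations select every block once, so
$$\|g_j\|^2\le2\sum_{i=j}^{j+d-1}\Big(\|g_i^{(\ell_i)}\|^2+\Lambda^2\|x_i-x_j\|^2\Big).$$
Their steps are orthogonal, so $\|x_i-x_j\|^2\le\|s_j\|^2+\dots+\|s_{j+d-1}\|^2$. Summing over $j$ proves (3.3).

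In a fixed ball, (3.1) and (3.2) give $\Omega_k\le C+C\log(\Omega_k/\sqrt\varsigma)$. Thus $\Omega_k$ and the right side of (3.3) are bounded. The rate follows by Cauchy–Schwarz. $\square$

We also record some properties of (1.2). Its gradient is
$$\nabla_Wf=-\psi(X-WH)H^T+\lambda W,\qquad\nabla_Hf=-W^T\psi(X-WH)+\lambda H.\tag{3.4}$$
Since $\psi$ is bounded and 1-Lipschitz, AS.3(2) holds and $\|g(x)\|\le C\|x\|$.

Put $B=\rho\sum_{i,j}|X_{ij}|$. For real numbers $a,z$ we have $\psi(a-z)z\le\psi(a-z)a\le\rho|a|$. Let $y$ be a row of $W$, a column of $H$, or an entire factor, and let $\gamma$ be the corresponding part of the gradient. It follows that
$$\langle\gamma,y\rangle\ge\lambda\|y\|^2-B.\tag{3.5}$$

## 4 Divergence

In this section (1.2) is unconstrained. We use the C rule with the *column partition*
$$W_{:1},\dots,W_{:r},\ H_{1:},\dots,H_{r:}.$$
We first construct a run in which two rank-one terms grow while cancelling each other. We then prove that this behavior is stable.

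The run is described by a scalar recursion. Let $\kappa_1,\kappa_2\ge1$ and $\theta_i=\lambda/\kappa_i\le1/10$. Starting from $u_0=h_0=3$, define
$$\begin{aligned}F_t&=h_t-\theta_1u_t,&\alpha_t&=\frac{F_t}{\big(\varsigma\kappa_1^{-2}+\sum_{j\le t}F_j^2\big)^{1/2}},&u_{t+1}&=u_t+\alpha_t,\\ G_t&=u_{t+1}-\theta_2h_t,&\beta_t&=\frac{G_t}{\big(\varsigma\kappa_2^{-2}+\sum_{j\le t}G_j^2\big)^{1/2}},&h_{t+1}&=h_t+\beta_t.\end{aligned}\tag{4.1}$$

**Lemma 4.1.** *For every $t\ge0$, we have $F_t,G_t\ge2.7$, and the numbers $\alpha_th_t$ and $u_{t+1}\beta_t$ lie in $(2,8)$. Moreover, $\alpha_t,\beta_t\sim\sqrt{2/t}$ and $u_t,h_t\sim\sqrt{8t}$ as $t\to\infty$.*

**Proof.** We first show that
$$\frac{t+2}4\le\alpha_t^{-2},\ \beta_t^{-2}\le t+2,\qquad\alpha_t,\beta_t>0,\tag{4.2}$$
by induction in the order $\alpha_0,\beta_0,\alpha_1,\dots$. Since $F_0,G_0\ge2.7$, both $\alpha_0^{-2}$ and $\beta_0^{-2}$ lie in $[1,2]$.

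For $t\ge1$,
$$F_t-F_{t-1}=\beta_{t-1}-\theta_1\alpha_{t-1},\qquad G_t-G_{t-1}=\alpha_t-\theta_2\beta_{t-1}.$$
By the induction hypothesis, each increment lies between $\frac34(t+2)^{-1/2}$ and $2(t+1)^{-1/2}$. Hence $F_t\ge2.7+\frac32(\sqrt{t+3}-\sqrt3)\ge\frac32\sqrt{t+3}$, and
$$1-\frac8{3(t+1)}\le\Big(\frac{F_{t-1}}{F_t}\Big)^2\le1.$$
The identity
$$\alpha_t^{-2}=1+(F_{t-1}/F_t)^2\,\alpha_{t-1}^{-2}\tag{4.3}$$
then gives $\frac{t+1}4+\frac13\le\alpha_t^{-2}\le t+2$. The same argument applies to $G_t$ and $\beta_t$, proving (4.2).

Summing the steps yields $2\sqrt{t+2}<u_t,h_t<4\sqrt{t+1}$. Together with (4.2), this places both products in $(2,8)$.

For the asymptotics, let $\underline\sigma$ and $\overline\sigma$ be the smallest and largest limit points of the two sequences $\sqrt t\,\alpha_t$ and $\sqrt t\,\beta_t$. Then $R=\overline\sigma/\underline\sigma\in[1,2]$. The limit points of $\sqrt t\,(F_t-F_{t-1})$ lie in
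$$[\underline\sigma-\theta_1\overline\sigma,\ \overline\sigma-\theta_1\underline\sigma].$$
By summation, so do those of $F_t/(2\sqrt t)$. The ratio of the two endpoints is at most $R'=(10R-1)/(10-R)$. Therefore $(F_{t-1}/F_t)^2=1-c_t/t$, where the limit points of $c_t$ lie in $[1/R',R']$.

For a constant $c>0$, every solution of $T_t=1+(1-c/t)T_{t-1}$ equals $(t+1)/(1+c)+\mathcal O(1)$. Comparing with (4.3), and with its analogue for $\beta_t$, gives
$$1+1/R'\le\underline\sigma^2\le\overline\sigma^2\le1+R'.$$
Thus $R^2\le R'$, that is, $(R-1)(9R-R^2-1)\le0$. On $[1,2]$ this forces $R=1$. Hence $R'=1$ and $\underline\sigma=\overline\sigma=\sqrt2$. Summation gives $u_t,h_t\sim\sqrt{8t}$. $\square$

Call $X$ *balanced with sums $\kappa_1,\kappa_2$* if the matrix $\psi(X)$ and all the matrices $-\psi(X-\Delta J)$ with $2<\Delta<8$ have every row sum equal to $\kappa_1$ and every column sum equal to $\kappa_2$. We use two examples.

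- If $\rho\le1$, every matrix with entries in $[\rho,2-\rho]$ is balanced, with $\kappa_1=\rho n$ and $\kappa_2=\rho m$.
- If $\rho<1$ and $n\ge3$, the $n\times n$ matrix
$$X^\star_{ij}=\begin{cases}9&j=i,\\0&j-i\equiv1\text{ or }2\pmod n,\\1&\text{otherwise}\end{cases}\tag{4.4}$$
is balanced, with $\kappa_1=\kappa_2=\rho(n-2)$.

**Theorem 4.2.** *Let $r\ge2$ and $\varsigma\in(0,1)$. Let $X$ be balanced with sums $\kappa_1,\kappa_2\ge1$, and let $0<\lambda\le\min(\kappa_1,\kappa_2)/10$. Start cyclic bAdag with the column partition at*
$$W_0=3(\mathbf 1,-\mathbf 1,0,\dots,0),\qquad H_0=3(\mathbf 1,\mathbf 1,0,\dots,0)^T.\tag{4.5}$$
*After $t$ cycles the iterate is $(u_tW_0/3,\ h_tH_0/3)$. For some $c>0$ and all large $k$,*
$$f(x_k)\ge ck,\qquad\|g_k\|\ge c\sqrt k.\tag{4.6}$$

**Proof.** The zero columns of $W$ and zero rows of $H$ have zero gradient and never move. Suppose that the first $t$ cycles follow (4.1). By (3.4) and Lemma 4.1, the other four updates of the next cycle are as follows.

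| Block | $WH$ before the update | Each gradient entry | Each new entry |
|---|---|---|---|
| $W_{:1}$ | $0$ | $-\kappa_1F_t$ | $u_{t+1}$ |
| $W_{:2}$ | $\alpha_th_tJ$ | $\kappa_1F_t$ | $-u_{t+1}$ |
| $H_{1:}$ | $0$ | $-\kappa_2G_t$ | $h_{t+1}$ |
| $H_{2:}$ | $u_{t+1}\beta_tJ$ | $-\kappa_2G_t$ | $h_{t+1}$ |

This completes the induction. By Lemma 4.1, $\|W\|_F\ge c\sqrt k$ at iteration $k$. Now (4.6) follows from $f\ge\frac\lambda2\|W\|_F^2$ and from (3.5) with $y=W$. $\square$

The smallest instance is $m=n=1$, $r=2$, $X=\rho=1$. In the limit of small $\lambda$ and $\varsigma$, its first cycle takes $(W;H)$ through
$$(3,-3;3,3),\quad(4,-3;3,3),\quad(4,-4;3,3),\quad(4,-4;4,3),\quad(4,-4;4,4).$$

These runs rely on an exact cancellation. To remove that requirement, we use a two-time-scale form of the classical stability principle for manifolds of equilibria (see [14]). It is proved in the Appendix.

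**Lemma 4.3.** *Let $\mathcal F(e,\zeta)$ and $\mathcal G(e,\zeta)$ be smooth near the origin and vanish there. Assume the following.*

*(i) The matrix $\partial_e\mathcal F(0,0)$ has spectral radius less than one. Denote by $e^*(\zeta)$ the locally unique solution of $e=\mathcal F(e,\zeta)$.*

*(ii) The field $\overline{\mathcal G}(\zeta)=\mathcal G(e^*(\zeta),\zeta)$ vanishes on a smooth manifold $\mathcal M\ni0$ of codimension $q$. Its Jacobian at $0$ has $q$ eigenvalues with negative real part, counted with multiplicity.*

*Fix a small neighborhood $U$ of the origin. Consider sequences satisfying*
$$e_{t+1}=\mathcal F(e_t,\zeta_t)+\mathcal O(t^{-1}),\qquad\zeta_{t+1}=\zeta_t+t^{-1}\mathcal G(e_t,\zeta_t)+\mathcal O(t^{-2}),\tag{4.7}$$
*with uniform constants, whenever $t$ is large and $(e_t,\zeta_t)\in U$. There are a time $t_1$ and a neighborhood $U'$ of the origin with the following property. If such a sequence lies in $U'$ at some time $t_0\ge t_1$, then it stays in $U$ and $\zeta_t$ converges to a point of $\mathcal M$.*

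We can now state the main result.

**Theorem 4.4.** *Let $r=2$, $m=n$ and $\rho,\varsigma\in(0,1)$. Assume $\kappa:=\rho(n-2)\ge10$ and $0<\lambda\le\kappa/10$. The triple $(X^\star,W_0,H_0)$ of (4.4) and (4.5) has an open neighborhood on which cyclic bAdag with the column partition diverges. For every data matrix and starting point in this neighborhood, each entry of $W$ and $H$ has modulus $(1+o(1))\sqrt{8t}$ after $t$ cycles, and (4.6) holds.*

**Proof.** We rescale the iteration into the form (4.7) and check the two hypotheses of Lemma 4.3.

**Step 1: coordinates.** Write $W=(y^W,-z^W)$ and $H=(y^H,z^H)^T$, so that
$$WH=y^W(y^H)^T-z^W(z^H)^T.$$
Changing the sign of a variable does not affect bAdag, so we regard $y^W,z^W,y^H,z^H$ as the blocks, in this order. Put $y=(y^W,y^H)$ and $z=(z^W,z^H)$, and split every vector of $\mathbb R^{2n}$ in the same way.

Let $\nu=(\mathbf 1,-\mathbf 1)$, let $P$ be the orthogonal projection onto $\nu^\perp$, and put $\bar\kappa=\kappa-\lambda\ge9$. After $t\ge1$ cycles, a state with $y,z>0$ and weights $w^y,w^z$ can be written uniquely as
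$$z=\sqrt{8t}\exp(\xi),\quad y=z\exp(\tau\nu+e/t),\quad w^y=2\bar\kappa t\exp(\omega),\quad w^z=2\bar\kappa t\exp(\tilde\omega),$$
with $\tau\in\mathbb R$ and $e\in\nu^\perp$. Products of vectors are taken entrywise here and below. Set
$$\zeta=(X-X^\star,\ \xi,\ \tilde\omega,\ \tau,\ \omega).$$

On the run of Theorem 4.2 we have $y=z$, and the weights are $\kappa F_{t-1}/\alpha_{t-1}$ and $\kappa G_{t-1}/\beta_{t-1}$. Both are asymptotic to $2\bar\kappa t$ by Lemma 4.1. Hence $(e_t,\zeta_t)\to0$ on that run.

**Step 2: one cycle.** Consider a variable $x>0$ with weight $w$, and let $\gamma$ be its partial derivative when it is selected. Put $\pi=-2t\gamma/(xw)$ and $a=x^2/(8t)$. Its update is exactly
$$w^+=w\sqrt{1+2a\pi^2/t},\qquad x^+=x\Big(1+\frac{\pi}{2t\sqrt{1+2a\pi^2/t}}\Big).\tag{4.8}$$
From now on, $\pi\in\mathbb R^{2n}$ collects these numbers for $y$, and $\tilde\pi$ collects them for $z$. By (3.4),
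$$\begin{aligned}\bar\kappa\exp(\omega_i^W)\,\pi_i^W&=\sum_j\psi(X-WH)_{ij}\,y_j^H/y_i^W-\lambda,\\ \bar\kappa\exp(\tilde\omega_i^W)\,\tilde\pi_i^W&=-\sum_j\psi(X-WH)_{ij}\,z_j^H/z_i^W-\lambda.\end{aligned}\tag{4.9}$$
The formulas for $\pi^H$ and $\tilde\pi^H$ have column sums and the reciprocal ratios. Each right side is evaluated when its block is selected.

Let $(e,\zeta)$ range over a bounded set. Throughout the cycle, the two ratios in (4.9) equal $\exp(\xi_j^H-\xi_i^W-2\tau)$ and $\exp(\xi_j^H-\xi_i^W)$, up to $\mathcal O(1/t)$. By (4.8), the products before the four updates are
$$(WH)_{ij}=4\exp(\xi_i^W+\xi_j^H)\big(2e_i^W+2e_j^H+D_{ij}\big)+\mathcal O(1/t),\tag{4.10}$$
where $D_{ij}$ equals, in turn,
$$0,\qquad\pi_i^W,\qquad\pi_i^W-\tilde\pi_i^W,\qquad\pi_i^W-\tilde\pi_i^W+\pi_j^H.$$

With the error terms omitted, (4.9) and (4.10) define $\pi^W,\tilde\pi^W,\pi^H,\tilde\pi^H$ successively as functions of $(e,\zeta)$. We keep the same names for these functions. They differ from the true values by $\mathcal O(1/t)$, because $\psi$ is Lipschitz.

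At the origin, $\pi=\tilde\pi=\mathbf 1$ and the four products are $0,4J,0,4J$. No entry of $X^\star$ or $X^\star-4J$ equals $\pm\rho$, so $\pi$ and $\tilde\pi$ are smooth near the origin. Taking logarithms in (4.8) gives (4.7), with
$$\mathcal F=e+\tfrac12P(\pi-\tilde\pi).$$
The components of $\mathcal G$ are $\mathcal G_X=0$ and
$$\begin{aligned}\mathcal G_\xi&=\tfrac12(\tilde\pi-\mathbf 1),&\mathcal G_{\tilde\omega}&=\exp(2\xi)\,\tilde\pi^2-\mathbf 1,\\ \mathcal G_\tau&=\tfrac1{4n}\nu^T(\pi-\tilde\pi),&\mathcal G_\omega&=\exp(2\xi+2\tau\nu)\,\pi^2-\mathbf 1.\end{aligned}$$

**Step 3: linearization.** Near the origin, both updates of $z$ see the constant matrix $-\psi(X-WH)=S:=\rho(J-2I)$. Thus $\tilde\pi$ depends only on $(\xi,\tilde\omega)$. To first order,
$$\tilde\pi-\mathbf 1=-\tilde\omega-K\xi,\qquad K=\frac1{\bar\kappa}\begin{pmatrix}\kappa I&-S\\-S&\kappa I\end{pmatrix}.\tag{4.11}$$
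The eigenvalues of $S$ are $\kappa$ and $-2\rho$, so $K$ is positive semidefinite.

Next fix $X=X^\star$ and $\xi=\tilde\omega=0$, so that $\tilde\pi=\mathbf 1$. Put $\chi=\pi-\mathbf 1$. Let $A$ be the indicator matrix of the zero entries of $X^\star$. Its row and column sums are $2$. During the updates of $y$, exactly these entries lie in the quadratic part of the Huber function. To first order,
$$\begin{aligned}\bar\kappa(\chi^W+\omega^W)&=-2\kappa\tau\mathbf 1-8\big(2e^W+Ae^H\big),\\ \bar\kappa(\chi^H+\omega^H)&=2\kappa\tau\mathbf 1-8\big(A^T(e^W+\tfrac12\chi^W)+2e^H\big).\end{aligned}\tag{4.12}$$

**Step 4: hypothesis (i).** Consider the quadratic form
$$E(e)=\frac12\sum_{i,j}A_{ij}(e_i^W+e_j^H)^2.$$
If it vanishes, then $e_{i+1}^H=-e_i^W=e_{i+2}^H$ for all $i$ modulo $n$, so $e$ is a multiple of $\nu$. Hence $E$ is positive definite on $\nu^\perp$. Also $E(Pe)=E(e)$.

By (4.12), the map $\partial_e\mathcal F(0,0)$ performs a gradient step on $E$ in $e^W$, then one in $e^H$, and then applies $P$. The step size is $4/\bar\kappa<1/2$, and both diagonal blocks of the Hessian of $E$ equal $2I$. The map therefore strictly decreases $E$ at every nonzero $e\in\nu^\perp$. Its spectral radius is less than one.

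**Step 5: hypothesis (ii).** The Jacobian of $\overline{\mathcal G}$ is block triangular with respect to the groups $X$, $(\xi,\tilde\omega)$ and $(\tau,\omega)$.

By (4.11), the diagonal block of $(\xi,\tilde\omega)$ splits into the matrices
$$\begin{pmatrix}-\mu/2&-1/2\\2-2\mu&-2\end{pmatrix},$$
one for each eigenvalue $\mu\ge0$ of $K$. Each has negative trace and determinant $1$. This gives $4n$ eigenvalues with negative real part.

For the diagonal block of $(\tau,\omega)$, the equation $e=\mathcal F(e,\zeta)$ says that $\chi=\bar\chi\nu$ for a scalar $\bar\chi$. Put $\bar\omega=\nu^T\omega/(2n)$. Sum the entries of the first line of (4.12) and subtract the sum for the second. The terms in $e$ cancel, leaving
$$(\bar\kappa-4)\bar\chi=-2\kappa\tau-\bar\kappa\bar\omega.$$
This block maps $(\tau,\omega)$ to $\big(\bar\chi/2,\ 2(\tau+\bar\chi)\nu\big)$. On the invariant plane $\omega=\bar\omega\nu$, it has
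$$\text{trace }-\frac{\kappa+2\bar\kappa}{\bar\kappa-4}<0,\qquad\text{determinant }\frac{\bar\kappa}{\bar\kappa-4}>0.$$
We have thus found $4n+2$ eigenvalues with negative real part.

It remains to construct $\mathcal M$. Given $(e,X)$ near $(0,X^\star)$, set $\xi=\tilde\omega=0$ and $\tau=0$. Choose $\omega$ so that $\bar\kappa\exp(\omega)+\lambda\mathbf 1$ lists the row sums and column sums of the matrix with entries $\psi(X_{ij}-8e_i^W-8e_j^H)$. Then $\pi=\tilde\pi=\mathbf 1$, so $\mathcal F=e$ and $\mathcal G=0$.

In particular $e=e^*(\zeta)$, so the map $(e,X)\mapsto\zeta$ has a smooth left inverse. Its image is a manifold $\mathcal M$ of dimension $n^2+2n-1$ on which $\overline{\mathcal G}$ vanishes. Since $\zeta$ has $n^2+6n+1$ components, the codimension is $4n+2$, as required.

**Step 6: conclusion.** Take $U$ so small that $\pi,\tilde\pi>1/2$ on it, and apply Lemma 4.3. By Step 1, the run of Theorem 4.2 lies in the interior of $U'$ at some time $t_0\ge t_1$. The state after $t_0$ cycles depends continuously on the data and the starting point. All nearby triples therefore reach $U'$ at time $t_0$.

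For these triples, $e_t$ stays bounded and $\zeta_t$ converges to a point of $\mathcal M$. Hence $\xi_t\to0$ and $\tau_t\to0$, which gives the asymptotics of the entries. The bounds (4.6) follow as before. $\square$

We make two comments.

1. The neighborhood in Theorem 4.4 contains strictly positive data matrices. For each matrix in it, a random initialization with a density that is positive near (4.5) diverges with positive probability.
2. By (3.5), the negative gradient pulls every long row of $W$ inward. This requires the derivatives of all entries of the row to be evaluated at the same point. The column partition evaluates them at different points, and in the runs above every nonzero entry moves outward.

## 5 Convergence

### 5.1 Partitions that keep the rows of $W$ and the columns of $H$ intact

At rank two, the effect described in the second comment is necessary for divergence.

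**Theorem 5.1.** *Consider the unconstrained problem (1.2) with $r=2$, any $X$ and any $\rho,\lambda>0$. Suppose that each row of $W$ and each column of $H$ lies within a single block. From every starting point, cyclic bAdag has bounded iterates and*
$$\operatorname{average}_{j\le k}\|g_j\|=\mathcal O(1/\sqrt{k+1}).$$
*This covers AdaGrad ($d=1$) and the partition $\{W,H\}$.*

**Proof.** By Lemma 3.1, it suffices to prove boundedness. Suppose that the iterates are unbounded. We call a row of $W$ or a column of $H$ a *pair*.

**Step 1: dyadic levels.** For an integer $a\ge0$, let $k_a$ be the first index with $\|x_{k_a}\|_\infty\ge2^a$. Put $k_{-1}=0$, $I_a=\{k_{a-1},\dots,k_a-1\}$ and
$$A_a=1+\sum_{a'\le a}4^{a'-a}\sum_{j\in I_{a'}}\|s_j\|^2.$$
Below, $a$ is large. On $I_{a'}$ we can take $L_j\le C4^{a'}$, so (3.2) gives $\Omega_{k_a-1}\le C4^aA_a$. By (3.1), $A_a\le C\,\Omega_{k_a-1}^{1/2}$. Hence $\Omega_{k_a-1}\le C16^a$, and (3.1) yields
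$$\sum_{j<k_a}\|s_j\|^2\le Ca,\qquad\sum_{a'\le a}A_{a'}\le Ca.\tag{5.1}$$

During $I_a$ the iterate moves by at least $2^{a-2}$. By Cauchy–Schwarz, $|I_a|\ge4^{a-2}/A_a$, which tends to infinity. Each pair is therefore updated at least $c4^a/A_a$ times in $I_a$.

Let $\sum'$ denote a sum over the iterations that update a given pair. By (5.1) and Jensen's inequality,
$${\sum_{k_a\le j<k_{2a}}}'\ \frac1{\Omega_j}\ge c\sum_{a<a'\le2a}A_{a'}^{-2}\ge ca.\tag{5.2}$$

**Step 2: a potential.** For a pair $y=(y_1,y_2)$ at the start of iteration $k$, with current weights $w_1,w_2$, define
$$Q_k=\frac{y_1^2}{w_2}+\frac{y_2^2}{w_1},\qquad\mu_k=\min(w_1,w_2).$$
This is the usual AdaGrad quantity $w_1y_1^2+w_2y_2^2$ divided by $w_1w_2$.

Suppose that iteration $j$ updates the pair, with gradient $\gamma$ and new weights $w_1^+,w_2^+$. Let $\tilde Q\le Q_j$ be the potential computed with the old pair and the new weights. Expanding the squares gives
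$$Q_{j+1}\le\tilde Q-\frac{2\langle\gamma,y\rangle}{w_1^+w_2^+}+\frac{\|s_j\|^2}{\mu_j}.$$
If $\lambda\|y\|^2\ge2B$, then (3.5) shows that the subtracted term is at least $\lambda\|y\|^2/(w_1^+w_2^+)\ge\lambda\tilde Q/\Omega_j$. In this case,
$$Q_{j+1}\le\exp(-\lambda/\Omega_j)\,Q_j+\|s_j\|^2/\mu_j.$$
Otherwise the new pair has norm at most $C$, and $Q_{j+1}\le C/\mu_j$. Since the weights never decrease, for $k<k'$ we obtain
$$Q_{k'}\le Q_k\exp\Big(-\lambda{\sum_{k\le j<k'}}'\frac1{\Omega_j}\Big)+\frac{C+\sum_{j<k'}\|s_j\|^2}{\mu_k}.\tag{5.3}$$
Taking $k=0$ shows that every pair satisfies $Q_{k_a}\le Ca$.

**Step 3: a pair that reaches a new level.** Say that a pair *leads at level $a$* if one of its entries, say $y_1$, has modulus at least $2^a$ at time $k_a$. Some pair always does.

That entry moved outward at iteration $k_a-1$. At that iteration, $|y_1|\ge2^a-1$ and $\gamma_1y_1<0$, so (3.5) gives $\gamma_2y_2\ge\lambda y_1^2-B$. Since $|\gamma_2|\le C2^a$, we get $|y_2|\ge c2^a$. Both entries thus have modulus at least $c2^a$ at time $k_a$. From $Q_{k_a}\le Ca$ and $\Omega_{k_a-1}\le Ca4^a$, a leading pair satisfies
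$$\mu_{k_a}\ge c4^a/a,\qquad Q_{k_a}\ge c/a.\tag{5.4}$$

**Step 4: contradiction.** There are $m+n$ pairs. Among the levels $a_0,2a_0,\dots,2^{m+n}a_0$, some pair leads at two levels $a<a'$. These satisfy $2a\le a'\le2^{m+n}a$. Apply (5.3) to this pair between $k_a$ and $k_{a'}$. By (5.1), (5.2) and (5.4),
$$c/a'\le Ca\exp(-ca)+Caa'4^{-a}.$$
This is false for large $a_0$. $\square$

### 5.2 The worst-case rate under polynomial growth

We return to the general problem (1.1). Fix $N$, the partition, $\varsigma\in(0,1)$ and $p,L,\Gamma_0>0$, and take $x_0=0$. Let $\mathcal E_k$ be the supremum of $\mathbb E[\operatorname{average}_{j\le k}\|g_j\|]$ over all functions satisfying AS.1, AS.2 and AS.3($p$).

**Theorem 5.2.** *For each of the rules GS, UR and C, there are constants $c,C>0$, depending only on the fixed parameters, such that for all large $k$,*
$$c\,k^{(p-1)/2}(\log k)^{1+p/2}\le\mathcal E_k\le C\,k^{(p-1)/2}(\log k)^{1+p/2}.$$

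**Proof. Upper bound.** Since $\|s_j\|\le\sqrt N$ and $\|x_j\|\le j\sqrt N$, inequality (3.2) gives $\Omega_k\le Ck^{p+1}$. By (3.1), $\sum_{j\le k}\|s_j\|^2\le C\log k$. Cauchy–Schwarz then gives $\|x_j\|\le C\sqrt{k\log k}$ for $j\le k+1$.

On this ball, $g$ has Lipschitz constant at most $C(k\log k)^{p/2}$. A second use of (3.2) gives
$$\Omega_k\le C(k\log k)^{p/2}\log k.$$
These estimates hold for every sequence of blocks. The upper bound follows from (3.3) and Cauchy–Schwarz.

**Lower bound.** We build a function $\varphi$ of the first coordinate alone. The run first climbs with many equal steps and then descends a long linear slope. Throughout, $k$ is large. Put
$$q=\Big\lfloor\frac k{4d}\Big\rfloor,\qquad\mu=\frac{\min(p,1)}4,\qquad\sigma=\sqrt{\frac{\mu\log q}q},\qquad\Lambda=L(q\sigma)^p,\qquad G=\frac{\varepsilon\Lambda q\sigma^2}{\sqrt k},$$
where $\varepsilon=2^{-p}/120$. The number $G$ has the order claimed in the theorem.

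*Construction.* For $-1\le j<q$, let $\hat w_j=\sqrt\varsigma\,(1-\sigma^2)^{-(j+1)/2}$. Then $\hat w_j\le\exp((j+1)\sigma^2)\le q^\mu$. Define values $\gamma_j$ and nodes $z_j$ by
$$\gamma_j=\sigma\hat w_j\ \ (0\le j<q),\qquad\gamma_q=\Lambda\sigma,\qquad\gamma_{q+1}=\gamma_{q+2}=G,\qquad\gamma_{q+3}=0,$$
$$z_j=j\sigma\ \ (0\le j\le q),\quad z_{q+1}=z_q+\frac{\gamma_q}{(\hat w_{q-1}^2+\gamma_q^2)^{1/2}},\quad z_{q+2}=z_{q+1}+2\sqrt k,\quad z_{q+3}=z_{q+2}+1.$$
Let $\gamma(z)$ be the piecewise linear interpolant, extended by constants outside the nodes. On $[z_j,z_{j+1}]$ with $0\le j\le q-2$, put
$$\vartheta(z)=\tfrac L2(1+z_j)^p\min(z-z_j,\ z_{j+1}-z),$$
and put $\vartheta=0$ elsewhere. Define $\varphi(z)=\int_0^z(\vartheta-\gamma)$. This function satisfies AS.1.

*Verification of AS.3($p$).* On $[0,z_{q-1}]$, we have $|\gamma'|\le\sigma^2q^\mu\le L/2$ and $|\vartheta'|\le\frac L2(1+z)^p$. Next, $\Lambda\ge Lq^{p/2}$ and $\mu<p/2$ imply
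$$z_{q+1}-z_q\ge\tfrac12\min(1,\Lambda\sigma q^{-\mu})\ge\sigma\log q.$$
Also $q^\mu\le\Lambda$ and $G\le\Lambda\sigma\sqrt{\log q}\le\Lambda$. Therefore $|\gamma'|\le\Lambda\le L(1+z)^p$ for $z\ge z_{q-1}$. Hence $|\varphi''(z)|\le L(1+|z|)^p$ almost everywhere.

*Verification of AS.2.* For $z\le0$ we have $\varphi(z)\ge0$. For $0\le j\le q-2$,
$$\varphi(z_{j+1})-\varphi(z_j)\ge\sigma^2\Big(\tfrac L8(1+z_j)^p-\hat w_{j+1}\Big).$$
If $z_j\le1/\sigma$, then $\hat w_{j+1}\le\exp(2)$. Otherwise $z_j^p\ge\sigma^{-p}$, and $\sigma^{-p}/q^\mu\to\infty$. There is thus a constant $Z$, independent of $k$, such that the increment is at least $\frac L{16}\sigma^2(1+z_j)^p$ whenever $z_j\ge Z$.

The intervals with $z_j<Z$ lower $\varphi$ by $\mathcal O(\sigma)$ in total. Within any one interval, $\varphi$ falls by at most $\sigma^2q^\mu=o(1)$. So $\varphi\ge-\Gamma_0$ on $[0,z_{q-1}]$. The intervals with $j\ge q/2$ give $\varphi(z_{q-1})\ge3\varepsilon\Lambda q\sigma^2$. Beyond $z_{q-1}$, the total decrease is at most
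$$2\Lambda\sigma+(2\sqrt k+2)G=(2\varepsilon+o(1))\Lambda q\sigma^2.$$
Hence $\varphi\ge0$ there.

*The run.* We have $\varphi'(z_j)=-\gamma_j$ at every node, and $\hat w_j^2=\hat w_{j-1}^2+\gamma_j^2$ for $0\le j<q$. Successive updates of the first coordinate therefore visit $z_1,\dots,z_{q+1}$. The $i$-th step after that has length at most $1/\sqrt i$. The coordinate remains in $[z_{q+1},z_{q+2}]$ through iteration $k$, and the gradient norm there is $G$.

Under GS and C, the first coordinate is updated at least $q+1$ times before iteration $k/2$. Under UR, this holds with probability tending to one. Hence $\mathcal E_k\ge G/3$. $\square$

The function (1.2) satisfies AS.3(2). The runs of Section 4 thus attain the worst case for $p=2$ up to a factor $(\log k)^2$, with an objective that does not depend on $k$.

## 6 Extension to box-constrained problems

For a box $\mathcal C$, let $v(x)=P_{\mathcal C}(x-g(x))-x$ and $v_k=v(x_k)$. Box-constrained bAdag [1, Section 5] starts in $\mathcal C$ and uses $v_k$ in place of $g_k$ in the weights and in the GS rule. On the selected block, its step is $s_{i,k}=v_{i,k}/\max(1,w_{i,k})$. The iterates remain feasible, and $|s_{i,k}|<1$.

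**Theorem 6.1.** *Apply box-constrained bAdag to (1.2), with $\rho,\lambda>0$.*

*(a) If the only constraint is $H\ge0$, then Theorems 4.2 and 4.4 hold under the same hypotheses, with $v_k$ in place of $g_k$.*

*(b) If the constraints are $W\ge0$ and $H\ge0$, then for every $X$, rank, partition and feasible starting point, and for each of GS, UR and C,*
$$\|x_k\|_\infty\le\max\big(\|x_0\|_\infty,\ 1+\sqrt{B/\lambda}\big),\qquad\mathbb E\big[\operatorname{average}_{j\le k}\|v_j\|\big]=\mathcal O(1/\sqrt{k+1}).$$

**Proof.** (a) On the run of Theorem 4.2, each nonzero entry of $H$ has a negative derivative when selected. The weight of each nonzero variable exceeds one from its first update on. Hence $v=-g$ on the selected block, and the two algorithms take the same steps.

The same facts hold on a possibly smaller neighborhood in Theorem 4.4. They hold for the first $t_0$ cycles by continuity, and afterwards because $\pi,\tilde\pi>0$. Since $W$ is unconstrained, $\|v_k\|\ge\|\nabla_Wf(x_k)\|\ge c\sqrt k$ for large $k$, by (3.5).

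(b) If $\psi(X-WH)_{ij}>0$, then $0\le W_{ia}H_{aj}\le(WH)_{ij}<X_{ij}$. Consequently,
$$W_{ia}\,\frac{\partial f}{\partial W_{ia}}\ge\lambda W_{ia}^2-B,$$
and the same holds for each entry of $H$. An entry above $\sqrt{B/\lambda}$ therefore cannot increase. This proves the bound on the iterates.

For the rate, on the selected block we have
$$-g_{i,j}s_{i,j}\ge\frac{v_{i,j}^2}{\max(1,w_{i,j})}\ge\sqrt\varsigma\,\frac{v_{i,j}^2}{w_{i,j}},\qquad s_{i,j}^2\le\frac{v_{i,j}^2}{w_{i,j}^2}.$$
Also, $v$ is $(2+\Lambda)$-Lipschitz wherever $g$ is $\Lambda$-Lipschitz. The proof of Lemma 3.1 thus applies with $v$ in place of $g$, with the last two terms of (3.2) divided by $\sqrt\varsigma$. The iterates stay in a fixed ball, so the rate follows. $\square$

## 7 Conclusion

The uniform Lipschitz assumptions in the analysis of cyclic bAdag cannot be replaced by local smoothness, coercivity and blockwise strong convexity. On regularized Huber factorization of rank two, the column partition can diverge on an open set of instances, while AdaGrad and the two-factor partition keep the usual rate. Nonnegativity of both factors restores that rate for every partition and rank. For general objectives whose Lipschitz constant grows like $\|x\|^p$, the worst-case bound tends to zero exactly when $p<1$.

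We have not settled whether Theorem 5.1 holds for $r\ge3$, whether GS or UR can diverge on (1.2), or whether the divergence persists for the squared Frobenius loss.

## Appendix: proof of Lemma 4.3

A smooth change of the coordinates $\zeta$ preserves the form of (4.7) and the eigenvalues in (ii). We may therefore assume that $\zeta=(\zeta',\zeta'')$, with $\zeta'\in\mathbb R^q$ and $\mathcal M=\{\zeta'=0\}$.

Then $\overline{\mathcal G}(\zeta)=M(\zeta)\zeta'$ for a continuous matrix function $M$. The Jacobian at the origin has zero columns in the $\zeta''$ positions. By (ii), all eigenvalues of the upper $q\times q$ block $M_0$ of $M(0)$ have negative real part.

Choose an inner product for which $\langle M_0\zeta',\zeta'\rangle\le-2\eta|\zeta'|^2$ with $\eta>0$. By (i), choose a norm on the variable $e$ for which $\partial_e\mathcal F(0,0)$ has operator norm less than some $\varrho<1$. Put $\delta_t=|e_t-e^*(\zeta_t)|$. After shrinking $U$, for large $t$ and $(e_t,\zeta_t)\in U$ we have
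$$\begin{aligned}\delta_{t+1}&\le\varrho\,\delta_t+C/t,\\ |\zeta'_{t+1}|&\le(1-\eta/t)|\zeta'_t|+C\delta_t/t+C/t^2,\\ |\zeta_{t+1}-\zeta_t|&\le C(|\zeta'_t|+\delta_t)/t+C/t^2.\end{aligned}$$

Suppose that the sequence lies in $U$ for $t_0\le t\le T$. The first inequality gives
$$\delta_{T+1}\le\delta_{t_0}+\frac C{t_0},\qquad\sum_{t=t_0}^T\frac{\delta_t}t\le\frac C{t_0}.$$
Summing the second inequality, and then the third, gives
$$\eta\sum_{t=t_0}^T\frac{|\zeta'_t|}t\le|\zeta'_{t_0}|+\frac C{t_0},\qquad\sum_{t=t_0}^T|\zeta_{t+1}-\zeta_t|\le C\Big(|\zeta'_{t_0}|+\frac1{t_0}\Big).$$
The constants do not depend on $t_0$ or $T$. If $U'$ is small and $t_1$ is large, these bounds place $(e_{T+1},\zeta_{T+1})$ in $U$. By induction, the sequence never leaves $U$.

The last sum shows that $\zeta_t$ converges. Since $\sum_t|\zeta'_t|/t<\infty$, its limit has $\zeta'=0$ and belongs to $\mathcal M$. $\square$
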